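# Total-Variation Errors in Decentralized Softmax Policy Gradient: The Worst-Case Nash Gap Has Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized softmax policy gradient (DecSPG) asks each agent to move to an energy-based target policy, which a generative model can only approximate. Zhang, Balim and Li (2026) showed that if all $n$ agents match their targets to total variation (TV) distance $\epsilon$, the long-run root-mean-square Nash gap is $O(n\sqrt{\epsilon/c})$, where $c$ lower bounds the probability of greedy actions. We determine how far this guarantee can be improved. Consider finite identical-interest Markov games with exact critics and normalized learning rate $\lambda\le 1/2$. For $n\ge9$ and $(n\epsilon/\lambda)^{2/3}\le c\le1/4$, the worst case of this gap over games and errors is
$$\Theta\big((n\epsilon/\lambda)^{2/3}/\sqrt c\big),$$
with constants depending only on the discount factor and state coverage. The lower bound holds at every epoch and is attained by agents whose own updates are exact. The upper bound uses a Lyapunov function that may discard probability mass at a price. In the corresponding regime for Hellinger-accurate updates, the worst case is $\Theta(\sqrt n\,\epsilon/(\lambda\sqrt c))$, which is linear in the error.

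## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents improve a common return by adjusting their own policies. DecSPG, also called independent natural policy gradient, does this by exponentially reweighting each agent's actions. With exact updates, its mean squared Nash gap after $K$ epochs is $O(n/(cK))$ [2]. A larger learning rate reduces the factor $n$ to $\sqrt n$ [3].

Exact updates are unavailable when the policy is a learned generative model. Zhang, Balim and Li [1] fit a diffusion model to each target and bound the fitting error in TV distance. They then show that a TV error $\epsilon$ adds $O(n^2\epsilon/c)$ to the mean squared gap. To our knowledge, this is the best existing guarantee for this error model. It gives a gap of order $\sqrt\epsilon$, whereas a single agent in a single state has average gap of order $\epsilon$.

Other analyses of inexact learning in potential games treat estimated payoffs [4] or biased advantages [5]. Such errors enter through the exponent, so they change each probability by a small factor. A TV error can instead create or erase a rare action outright. The sensitivity of entropic mirror descent to low-mass coordinates has been studied for a single learner [6, 7]. In a game there is a further effect, because one agent's rare actions change the payoffs of the others.

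**Contributions.** We show that this interaction makes the correct exponent $2/3$. Write $m=n\epsilon/\lambda$, with $\lambda\le1/2$.

- First (Section 3), we give a fixed three-agent game in which TV errors sustain an average gap $\Omega(m^{2/3})$ for every $m\le1$. For $n\ge 9$ and $m^{2/3}\le c\le 1/4$, we give games in which the gap is $\Omega(m^{2/3}/\sqrt c)$ at every epoch.
- Then (Section 4.1), we prove a matching upper bound for all finite identical-interest Markov games with state coverage. At the learning rate of [1], and for $c\ge m^{2/3}$, it replaces $n^2\epsilon/c$ by $(n^2\epsilon)^{4/3}/c$.
- Finally (Section 4.2), we prove matching bounds that are linear in $\epsilon$ when small errors are measured in Hellinger distance.

*Notations.* For a measure $\mu$ on a finite set, $|\mu|$ is its total mass and $\mu(f)=\sum_a\mu(a)f(a)$. For a product distribution $\nu$, let $f_i^\nu(a_i)=\mathbb E_{a_{-i}\sim\nu_{-i}}f(a_i,a_{-i})$. We write $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$ and $\mathrm{Hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$.

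## 2 Preliminaries

### 2.1 Cooperative Multi-Agent Reinforcement Learning

**Identical-Interest Markov Games.** A game has a finite state space $\mathcal S$, finite action spaces $\mathcal A_1,\dots,\mathcal A_n$, a transition kernel $P$, an initial distribution $\rho^0$, a common reward $r$ and a discount factor $\gamma$. Put $h=1/(1-\gamma)$. Policies are products $\pi(\cdot|s)=\prod_i\pi_i(\cdot|s)$.

We rescale rewards to $[0,1-\gamma]$, so that $Q^\pi$, $V^\pi$ and $J(\pi)=\rho^0(V^\pi)$ lie in $[0,1]$. The averaged action-value function is $\bar Q_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q^\pi(s,a_i,a_{-i})$.

Let $d^\pi$ be the normalized discounted state distribution. As in [1, 2], we assume *state coverage*: $d^\pi(s)\ge1/M$ for all $\pi$ and $s$. The performance difference lemma [8] states that
$$J(\pi')-J(\pi)=h\sum_s d^{\pi'}(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).\tag{1}$$

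**Nash Gap.** Define $\text{NE-gap}(\pi)=\max_i\max_{\pi_i'}J(\pi_i',\pi_{-i})-J(\pi)$. By (1),
$$\text{NE-gap}(\pi)\le h\max_{i,s,a_i}\big(\bar Q_i^\pi(s,a_i)-V^\pi(s)\big).\tag{2}$$

### 2.2 Inexact Decentralized Softmax Policy Gradient

The *target* of a policy $\pi$ is
$$\pi_i^+(\cdot|s)\propto\pi_i(\cdot|s)\exp\big(\lambda\bar Q_i^\pi(s,\cdot)\big).$$
Throughout, $0<\lambda\le1/2$ and $m=n\epsilon/\lambda$. In the notation of [1], $\lambda=\eta(r_{\max}-r_{\min})/(1-\gamma)^2$.

A sequence $\pi^0,\pi^1,\dots$ is an **$(\epsilon,c)$-run** if, for all $k$, $i$ and $s$:

1. $\mathrm{TV}\big(\pi_i^{k+1}(\cdot|s),\pi_i^{k,+}(\cdot|s)\big)\le\epsilon$;
2. $\pi_i^k(\cdot|s)$ gives probability at least $c$ to the greedy set $\arg\max\bar Q_i^{\pi^k}(s,\cdot)$.

For $\lambda=1/(2n)$ and games with isolated stationary points, Theorem C.2 of [1] states that such runs satisfy
$$\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)^2\le\frac{6Mhn}{cK}+\frac{12Mh^2n^2\epsilon}{c}.\tag{3}$$

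## 3 Comparing Single-Agent and Multi-Agent Error Propagation

All examples in this section have one state, so $M=1$. Each is specified by a payoff $v:\mathcal A\to[0,1]$, with $r=(1-\gamma)v$. Then $J(\pi)=\pi(v)$ and $\pi_i^+\propto\pi_i\exp(\alpha v_i^\pi)$, where $\alpha=(1-\gamma)\lambda$. Proofs are in Appendix A.

### 3.1 A Single-Agent Example

With one agent, an error can only work directly against the update, and its effect is linear.

**Proposition 3.1.** *With one agent and one state, every $(\epsilon,c)$-run satisfies*
$$\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)\le\frac{2}{c\alpha K}+\frac{2\epsilon}{c\alpha}.$$
*For $c\le1/2$, some two-action problem has an $(\epsilon,c)$-run whose gap is always at least $\frac12\min\{1,\epsilon/(2c\alpha)\}$.*

### 3.2 A Three-Agent Example

Three agents choose $B\in\{-1,0,1\}$, $Y\in\{0,1\}$ and $X\in\{0,1\}$, respectively. Their payoff is
$$v=\tfrac12+\tfrac19g,\qquad g=(Y-\tfrac12)B-X|B|.\tag{4}$$
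This game does not depend on $\epsilon$ or $\lambda$.

**Theorem 3.2.** *Whenever $0<m\le1$, game (4) has an $(\epsilon,0.45)$-run with*
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)\ge\frac{m^{2/3}}{4800}.$$

The exponent comes from three scales:

- Agent 2 oscillates around the uniform policy with amplitude $\delta$ and frequency of order $\alpha\delta$. This requires an advantage, and hence a gap, of order $\delta^2$.
- Agent 1 supplies that advantage by keeping mass of order $\delta^2$ on the actions $B=\pm1$.
- These actions are only $O(\delta)$ worse than $B=0$, so an update removes only $O(\alpha\delta^3)$ of mass from them.

Errors of order $\alpha\delta^3$ therefore sustain a gap of order $\delta^2$. Agent 3 serves only to keep $B=0$ greedy.

### 3.3 A Many-Agent Example

Two additions give the sharp dependence on $n$ and $c$. Many agents can share the role of agent 1, which divides the error among them. The oscillation can also drive an agent whose greedy action is rare.

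Fix $\delta>0$, $\kappa=\delta/\sqrt c$ and $n_0=\lfloor n/3\rfloor-2$. A *block* has $n_0$ *source* agents with actions $B_j$, a *relay* with action $Y$ and a *receiver* with action $Z$. All actions lie in $\{0,1\}$. With $U=\max_jB_j$, the block payoff is
$$(Y-\tfrac12)\big[U-11\delta^2+\kappa(Z-2c)\big]-2\delta U.\tag{5}$$
Let $g$ be the sum of (5) over three disjoint blocks, and let $v=\frac12+\frac19g$. Leftover agents do not affect the payoff. Running the blocks out of phase keeps some receiver far from a best response at all times.

**Theorem 3.3.** *Let $n\ge9$ and $0<m^{2/3}\le c\le1/4$, and take $\delta=m^{1/3}/20$. The game above has an $(\epsilon,c)$-run with*
$$\text{NE-gap}(\pi^k)\ge\frac{m^{2/3}}{28800\sqrt c}\qquad\text{for every }k\ge0.$$
*At each epoch, an agent whose updates are all exact can gain this much by deviating.*

In particular, at $\lambda=1/(2n)$, errors of order $n^{-2}$ sustain a constant gap. The assumption of isolated stationary points does not remove these examples (Remark A.1).

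## 4 Sharp Guarantees for Inexact Policy Updates

### 4.1 Errors in Total Variation

**Lyapunov Design.** The proof of (3) tracks $J$. An error that puts mass on a very bad action lowers $J$ substantially, but the update removes such mass quickly. We therefore track a value that is allowed to discard bad mass.

A *filter* of $\pi$ at state $s$ is a tuple $\mu=(\mu_i)$ of nonzero measures with $0\le\mu_i\le\pi_i(\cdot|s)$. It defines a product distribution and a size,
$$\nu_\mu=\prod_i\frac{\mu_i}{|\mu_i|},\qquad p(\mu)=\sum_i\log\frac1{|\mu_i|}.$$
Set $\Lambda=10h\sqrt M$ and $\varphi(p)=\frac23\Lambda p^{3/2}$. Define $W^\pi$ and $\Phi$ by
$$W^\pi(s)=\max_{\mu}\Big\{\nu_\mu\big(r(s,\cdot)+\gamma PW^\pi(s,\cdot)\big)-\varphi(p(\mu))\Big\},\qquad\Phi(\pi)=\rho^0(W^\pi).\tag{6}$$
This combines two existing ideas: Moreau envelopes as Lyapunov functions [9, 10], and regularized Bellman equations [11]. What is specific to our problem is the use of filters and the power $3/2$.

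Informally, an optimal filter of size $p$ discards only actions with disadvantage of order $\sqrt p$ or more. The exact update shrinks their mass and lowers the price $\varphi$ by order $\lambda p^2$. Discarding the new errors costs order $n\epsilon\sqrt p$. The two effects balance at $p\approx m^{2/3}$.

**Theoretical Guarantee.** The following theorem is proved in Appendix B.1. It does not need isolated stationary points, and it allows learning rates independent of $n$.

**Theorem 4.1.** *In a finite identical-interest Markov game with coverage constant $M$, every $(\epsilon,c)$-run with $\lambda\le1/2$ satisfies*
$$\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)^2\le\frac{44Mh^2}{c}\left[\frac1{h\lambda K}+234(Mh)^{2/3}m^{4/3}+\frac{44m^2}{nc}\right].$$

Fix $\gamma$ and $M$. Define the *error floor* as the supremum, over $n$-agent games and $(\epsilon,c)$-runs, of
$$\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)^2\Big)^{1/2}.$$
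When $c\ge m^{2/3}$ we have $m^2/(nc)\le m^{4/3}$, so Theorems 3.3 and 4.1 match.

**Corollary 4.2.** *For $n\ge9$, $\lambda\le1/2$ and $m^{2/3}\le c\le1/4$, the error floor is $\Theta\big((n\epsilon/\lambda)^{2/3}/\sqrt c\big)$. The constants depend only on $\gamma$ and $M$.*

For fixed $n$, $\lambda$ and $c$ in this range, the corollary covers all sufficiently small $\epsilon$. It also identifies the accuracy needed to guarantee a small floor $\Delta$. With $c$, $M$ and $\gamma$ fixed, (3) asks for $\epsilon$ of order $\Delta^2/n^2$. The necessary and sufficient order is $\Delta^{3/2}/n^2$ at the same learning rate, and $\Delta^{3/2}/n$ at $\lambda=1/2$.

### 4.2 Errors in Hellinger Distance

The examples rely on rare actions, to which Hellinger distance is more sensitive than TV. Call a run a *Hellinger $(\epsilon,c)$-run* if condition 1 holds with $\mathrm{Hel}$ in place of $\mathrm{TV}$.

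**Theorem 4.3.** *Let $m_H=\sqrt n\,\epsilon/\lambda$. In the setting of Theorem 4.1, every Hellinger $(\epsilon,c)$-run satisfies*
$$\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)^2\le\frac{h^2}{c}\left[\frac{23M}{\lambda K}+506M^2m_H^2\right].$$
*For $n\ge9$ and $0<m_H\le c\le1/4$, some one-state game has such a run with $\text{NE-gap}(\pi^k)\ge m_H/(28800\sqrt c)$ for every $k$.*

A KL error of $\epsilon^2$ implies both $\mathrm{Hel}\le\epsilon$ and $\mathrm{TV}\le\epsilon$. So when a policy-fitting method has a KL guarantee, converting it to TV weakens the resulting floor from order $\epsilon$ to order $\epsilon^{2/3}$.

## 5 Conclusions & Limitations

For small TV errors, the worst-case long-run Nash gap of DecSPG scales as $\epsilon^{2/3}$. The exponent $1/2$ in [1] can thus be improved, but not to the linear dependence of the single-agent example. In the range of Corollary 4.2, the dependence on $n$, $\lambda$ and $c$ is sharp as well.

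**Limitations.** Like (3), our results concern finite games with exact critics. The lower bounds choose the initial policy and a time-varying error sequence. They limit what follows from a TV guarantee alone, and they do not show that score matching produces such errors. We do not claim sharpness in $M$ or $\gamma$. For $c\le\min\{m^{2/3},1/2\}$, Proposition 3.1 (with idle agents added) and Theorem 4.1 place the floor between orders $\min\{1,m/(nc)\}$ and $\min\{1,m/c\}$, which leaves a factor of at most $n$.

## References

[1] Y. Zhang, H. Balim, N. Li. Decentralized diffusion policy learning for enhanced exploration in cooperative multi-agent reinforcement learning. arXiv:2605.07101, 2026.

[2] R. Zhang, J. Mei, B. Dai, D. Schuurmans, N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. NeurIPS, 2022.

[3] P. Alatur, A. Barakat, N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

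[4] N. Xiong, A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.

[5] S. R. Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959, 2026.

[6] The hidden cost of approximation in online mirror descent. arXiv:2511.22283, 2025.

[7] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

[8] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[9] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[10] S. Zhang, N. He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781, 2018.

[11] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

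[12] M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems. Int. J. Control, 1995.

[13] B. Swenson, R. Murray, S. Kar. Regular potential games. Games Econ. Behav., 2020.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

## A Theoretical Results for Section 3

**Proof of Proposition 3.1.** Let $G=\arg\max v$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\pi^+(G)=\frac{\pi(G)}{\pi(e^{-\alpha(\max v-v)})}\ge\pi(G)\Big(1+\frac\alpha2\text{NE-gap}(\pi)\Big).$$
Hence $\pi^{k+1}(G)-\pi^k(G)\ge\frac{c\alpha}2\text{NE-gap}(\pi^k)-\epsilon$. Summing over $k$ gives the upper bound.

For the example, take $v(0)=0$, $v(1)=\Delta=\min\{1,\epsilon/(2c\alpha)\}$ and $\pi^k(1)=c$ for all $k$. The error is at most $c(e^{\alpha\Delta}-1)\le\epsilon$, and the gap is $(1-c)\Delta$. ∎

**Common setup.** In the other two examples, we prescribe the motion of the $Y$-agent and solve for the input that produces it, as in flatness-based control [12].

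Let $\beta=\alpha/9\le\lambda/9$, so that $\pi_i^+\propto\pi_i\exp(\beta g_i^\pi)$. Since $\pi_i^+\ge\pi_i\exp(-\beta(\max g_i^\pi-g_i^\pi))$,
$$\mathrm{TV}(\pi_i^+,\pi_i)\le\beta\big(\max g_i^\pi-\pi_i(g_i^\pi)\big).\tag{7}$$
For an agent with two actions, call $g_i^\pi(1)-g_i^\pi(0)$ its *advantage*. The exact update adds $\beta$ times the advantage to $\operatorname{logit}\pi_i(1)$.

For $0<\delta\le1/20$, set
$$\omega=\beta\delta,\qquad y(t)=\tfrac12+\delta\cos t,\qquad L=\operatorname{logit}y,\qquad F(t)=\frac{L(t+\omega)-L(t)}\beta.$$
An agent at $y(t)$ with advantage $F(t)$ moves exactly to $y(t+\omega)$. From $L'(t)=-4\delta\sin t/(1-4\delta^2\cos^2t)$ we get $|L'|,|L''|\le5\delta$. Therefore
$$|F|\le5\delta^2,\qquad|F'|\le5\delta^2.\tag{8}$$

**Proof of Theorem 3.2.** Let $\delta=m^{1/3}/20$. At epoch $k$, put $t=k\omega$ and
$$\Pr(B=\pm1)=3\delta^2\pm\tfrac12F(t),\qquad\Pr(Y=1)=y(t),\qquad\Pr(X=1)=2\delta.$$

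**Step 1: Errors.** Agent 2 has advantage $\mathbb EB=F(t)$, so its updates are exact.

Agent 1 has values $0$ for $B=0$ and $\pm\delta\cos t-2\delta\in[-3\delta,-\delta]$ for $B=\pm1$. By (7), its target is within $18\beta\delta^3$ of its current policy. By (8), its next policy is within $2.5\beta\delta^3$ of its current policy.

Agent 3 has advantage $-6\delta^2$ and does not move, so its error is at most $12\beta\delta^3$. All errors are thus at most $21\beta\delta^3<\epsilon/2$. The greedy probabilities of the three agents are at least $1-6\delta^2$, $0.45$ and $1-2\delta$.

**Step 2: Gap.** The logit function has slope at least $4$, so
$$|F(t)|\ge\frac{8\delta\sin(\omega/2)}{\beta}|\sin(t+\omega/2)|\ge3.9\,\delta^2|\sin(t+\omega/2)|.$$
Agent 2 can gain at least $0.45|F(t)|/9\ge\frac16\delta^2\sin^2(t+\omega/2)$. The long-run average of this lower bound is $\delta^2/12=m^{2/3}/4800$. ∎

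**Proof of Theorem 3.3.** Steps 1 to 3 use only $\kappa\le1/20$ and $c\le1/4$. These conditions bound (5) by $1$ in absolute value, so $v\in[1/6,5/6]$.

**Step 1: The run.** Define
$$\operatorname{logit}z(t)=\operatorname{logit}(2c)+\frac{\kappa\omega}{2\sin(\omega/2)}\sin(t-\omega/2),$$
$$u(t)=11\delta^2+F(t)-\kappa(z(t)-2c),\qquad x(t)=1-(1-u(t))^{1/n_0}.$$
The amplitude in the first line is at most $1.01\kappa$. Hence $c\le z\le4c$, $1-z\ge1/4$, and $|z-2c|,|z'|\le5c\kappa$. Using (8) and $c\kappa^2=\delta^2$, we get $\delta^2\le u\le21\delta^2$ and $|u'|\le10\delta^2$. Since $u\le n_0x\le u/(1-u)$ and $n_0|x'|\le|u'|/(1-u)$,
$$\delta^2/n_0\le x\le23\delta^2/n_0,\qquad|x'|\le11\delta^2/n_0.\tag{9}$$

At epoch $k$, block $j\in\{0,1,2\}$ has phase $t=k\omega+2\pi j/3$. Its sources, relay and receiver play $1$ with probabilities $x(t)$, $y(t)$ and $z(t)$, so that $\mathbb EU=u(t)$. Leftover agents play uniformly.

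**Step 2: Errors.** The relay has advantage $u-11\delta^2+\kappa(z-2c)=F$, so its updates are exact. The receiver has advantage $\kappa\delta\cos t$, and
$$\operatorname{logit}z(t+\omega)-\operatorname{logit}z(t)=\kappa\omega\cos t=\beta\kappa\delta\cos t.$$
Its updates are therefore exact too. Both agents give each action probability at least $c$.

A source has advantage $(1-x)^{n_0-1}\delta(\cos t-2)\in[-3\delta,-0.9\delta]$. Its greedy action is $0$, which has probability at least $0.9$. By (7), (9) and $n_0\ge n/11$, its error is at most
$$3\beta\delta x+\omega\sup|x'|\le\frac{80\beta\delta^3}{n_0}\le\frac{9\lambda\delta^3}{n_0}\le\frac{99\lambda\delta^3}{n}.\tag{10}$$

**Step 3: Gap.** At every epoch, some block has $\cos t\ge1/2$. By switching to action $1$, its receiver gains
$$\frac{(1-z)\kappa\delta\cos t}9\ge\frac{\delta^2}{72\sqrt c}.\tag{11}$$

**Step 4: Parameters.** For $\delta=m^{1/3}/20$ and $c\ge m^{2/3}$, we have $\kappa\le1/20$. The error (10) is less than $\epsilon/2$, and (11) is the stated bound. ∎

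**Remark A.1.** In both theorems the errors are below $\epsilon/2$. Each agent either has a uniformly strict greedy action or gives all actions probability at least $c$. So the same sequences remain $(\epsilon,c)$-runs under every sufficiently small perturbation of $v$, with at least half the stated gap.

Almost every identical-payoff game has finitely many Nash equilibria [13]. A stationary policy of the exact update is an equilibrium of the game restricted to its support, and there are finitely many supports. The gap bounds therefore also hold, up to a factor $2$, for games with isolated stationary points.

## B Theoretical Results for Section 4

We use the Hoeffding decomposition [14]. Under a product distribution $\nu$, products of centered one-coordinate functions over distinct sets of coordinates are orthogonal. In particular, Bessel's inequality gives
$$\sum_i\operatorname{Var}_{\nu_i}(f_i^\nu)\le\operatorname{Var}_\nu(f).\tag{12}$$

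### B.1 Proof of Theorem 4.1

If $m>1/(2h^2)$, the claimed bound exceeds $1$. We therefore assume $m\le1/(2h^2)$, which gives $\epsilon\le1/4$ and $2n\epsilon\le m$.

The maximum in (6) is attained, because the price diverges as any $|\mu_i|\to0$. The right side of (6) defines a monotone $\gamma$-contraction of $[0,1]^{\mathcal S}$. Taking $\mu=\pi$ shows that it dominates the Bellman operator of $\pi$. Hence $W^\pi$ is well defined and $V^\pi\le W^\pi\le1$.

Fix $\pi=\pi^k$ and $\hat\pi=\pi^{k+1}$. At each state $s$, choose a maximizing filter $\mu$. Suppressing $s$, write
$$\nu=\nu_\mu,\qquad p=p(\mu),\qquad\tau=\varphi'(p)=\Lambda\sqrt p,$$
$$f=r+\gamma PW^\pi,\qquad f_i=f_i^\nu,\qquad q_i=\bar Q_i^\pi,\qquad D=\sum_i\operatorname{Var}_{\nu_i}(q_i).$$
Let $t_i=1-|\mu_i|$, and write $\pi_i=(1-t_i)\nu_i+t_i\xi_i$. When $t_i>0$, the distribution $\xi_i$ is supported on $\{\mu_i<\pi_i\}$. Note that $\mathrm{TV}(\nu,\pi)\le\sum_it_i\le p$.

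Let $\bar s$ be a state with the largest $p$, and let $\bar p,\bar\tau$ be the values there. Put $w=h\bar p$ and $\bar D=\max_sD$.

**Step 1: Only bad actions are discarded.** The derivative of the objective in (6) with respect to $\mu_i(a)$ is $(f_i(a)-\nu(f)+\tau)/|\mu_i|$. Optimality gives
$$\mu_i(a)<\pi_i(a)\implies f_i(a)-\nu(f)\le-\tau.\tag{13}$$
Since $f\in[0,1]$, this forces $\tau\le1$. Consequently $p\le1/100$ and $w=h\bar\tau^2/\Lambda^2\le\bar\tau/100$.

**Step 2: Filtered and true values are close.** At each state,
$$W^\pi-V^\pi\le\nu(f)-\pi(Q^\pi)\le p+\gamma\|W^\pi-V^\pi\|_\infty.$$
Thus $\|W^\pi-V^\pi\|_\infty\le w$ and $\|f-Q^\pi\|_\infty\le\gamma w=w-\bar p$. It follows that $\|f_i-q_i\|_\infty\le w$, and (13) gives
$$\mu_i(a)<\pi_i(a)\implies q_i(a)-\nu_i(q_i)\le2w-\tau.\tag{14}$$

We also need to sum over agents without losing a factor of $n$. Given a joint action $a$, independently replace each $a_i$ by a draw from $\xi_i$ with probability $t_i$. Let $\tilde Q(a)$ be the expected value of $Q^\pi$ at the result.

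Then $\|\tilde Q-Q^\pi\|_\infty\le p$, so $\|f-\tilde Q\|_\infty\le w$. The replacement turns $\nu_j$ into $\pi_j$, so $\tilde Q_i^\nu=(1-t_i)q_i+t_i\xi_i(q_i)$. Applying (12) to $f-\tilde Q$ and then Minkowski's inequality gives
$$\Big(\sum_i\operatorname{Var}_{\nu_i}(f_i-q_i)\Big)^{1/2}\le w+\frac12\Big(\sum_it_i^2\Big)^{1/2}\le\frac32w.\tag{15}$$

**Step 3: Bounding the gap.** Let $\Delta_i=\max q_i-\nu_i(q_i)$. If $\mu_i(a)<\pi_i(a)$ for some greedy action $a$, then $\Delta_i\le2w$ by (14). Otherwise $\nu_i$ gives the greedy set mass at least $c$, so $c\Delta_i^2\le\operatorname{Var}_{\nu_i}(q_i)$. In both cases,
$$\Delta_i\le\sqrt{\operatorname{Var}_{\nu_i}(q_i)/c}+2w.\tag{16}$$
Since $|\nu_i(q_i)-\pi_i(q_i)|\le w$, inequality (2) yields
$$\text{NE-gap}(\pi)^2\le h^2\Big(\sqrt{\bar D/c}+3w\Big)^2\le\frac{44Mh^2}{c}\Big(\frac{\bar D}{22M}+9w^2\Big).\tag{17}$$

**Step 4: The exact update raises the filtered value.** Define $\mu_i^+=\mu_ie^{\lambda q_i}/\pi_i(e^{\lambda q_i})$. This is a filter of $\pi^+$, and its distribution satisfies $\nu_i^+\propto\nu_ie^{\lambda q_i}$.

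Since $\nu_i\le e^p\pi_i$, inequality (12) under $\pi$ gives $D\le e^p/4\le1$. Lemma B.1 and (15) then give
$$\nu^+(f)-\nu(f)\ge\frac{\lambda D}{11}-6\lambda w^2,\qquad\mathrm{TV}(\nu^+,\nu)\le\sqrt D.\tag{18}$$

**Step 5: The exact update lowers the largest price.** Let $p^+=p(\mu^+)$ and $\theta=e^{\lambda(2w-\tau)}$. By (14) and Jensen's inequality,
$$\frac{|\mu_i|}{|\mu_i^+|}=1-t_i+t_i\frac{\xi_i(e^{\lambda q_i})}{\nu_i(e^{\lambda q_i})}\le1+(\theta-1)t_i.$$
Hence $p^+-p\le(\theta-1)\sum_it_i$, where $0.99p\le\sum_it_i\le p$. This has three consequences.

- If $\tau\ge2w$, then $p^+\le p$.
- If $\tau<2w$, then $p^+\le(1+3\lambda w)p\le2p$. So $\varphi(p^+)-\varphi(p)\le\sqrt2\,\tau\cdot3\lambda wp\le\lambda w^2$.
- At $\bar s$, we have $\theta\le e^{-0.98\lambda\bar\tau}\le1-0.77\lambda\bar\tau$, so $p^+\le(1-\lambda\bar\tau/2)\bar p$. The price falls by at least $\frac12\lambda\bar\tau\varphi(\bar p)=\frac13\lambda\Lambda^2\bar p^2\ge33\lambda Mw^2$.

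At every state, therefore,
$$p^+\le2p,\qquad\varphi(p^+)-\varphi(p)\le\lambda w^2-33\lambda Mw^2\,\mathbb I(s=\bar s).\tag{19}$$

**Step 6: Absorbing the error.** Define $\hat\mu_i=\min\{\mu_i^+,\hat\pi_i\}$ pointwise, and let $\sigma_i=\mu_i^+-\hat\mu_i$. Since $\mu_i^+\le\pi_i^+$, we have $|\sigma_i|\le\epsilon$. Also $|\hat\mu_i|\ge e^{-2p}-\epsilon\ge1/2$. Thus $\hat\mu$ is a filter of $\hat\pi$. Denote its distribution by $\hat\nu$ and its size by $\hat p$.

We have $p^+\le\hat p\le p^++2n\epsilon\le2\bar p+m$. By convexity of $\varphi$,
$$\varphi(\hat p)-\varphi(p^+)\le2\lambda m\Lambda\sqrt{2\bar p+m}\le\lambda\big(30m\sqrt{Mhw}+20h\sqrt M\,m^{3/2}\big).\tag{20}$$

Next, $\hat\nu_i-\nu_i^+=(|\sigma_i|\nu_i^+-\sigma_i)/|\hat\mu_i|$. Together with $\nu_i^+(q_i)\ge\nu_i(q_i)$, this gives
$$\mathrm{TV}(\hat\nu_i,\nu_i^+)\le2\epsilon,\qquad\hat\nu_i(q_i)-\nu_i^+(q_i)\ge-2\epsilon\Delta_i.$$

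Change $\nu^+$ into $\hat\nu$ one agent at a time. By (18), each intermediate product distribution is within $\sqrt D+2n\epsilon$ of $\nu$ in TV. So when agent $i$ is changed, the average of $f$ over the other agents is uniformly within $w+\sqrt D+m$ of $q_i$. That change lowers the mean of $f$ by at most $2\epsilon\Delta_i+4\epsilon(w+\sqrt D+m)$. Summing over $i$ with (16) and Cauchy–Schwarz,
$$\hat\nu(f)-\nu^+(f)\ge-2\lambda m\sqrt{D/(nc)}-4\lambda m\big(2w+\sqrt D+m\big).\tag{21}$$

**Step 7: Conclusion.** Let $G(s)=\hat\nu(f)-\varphi(\hat p)-W^\pi(s)$, and recall that $W^\pi(s)=\nu(f)-\varphi(p)$. Young's inequality gives
$$\Big(\frac{2m}{\sqrt{nc}}+4m\Big)\sqrt D\le\frac D{22}+\frac{44m^2}{nc}+176m^2,\qquad8mw\le w^2+16m^2,$$
$$30m\sqrt{Mhw}\le16w^2+18(Mh)^{2/3}m^{4/3}.$$
Since $m\le h^{-2}$, both $h\sqrt M\,m^{3/2}$ and $m^2$ are at most $(Mh)^{2/3}m^{4/3}$. Combining (18)–(21),
$$\frac{G(s)}\lambda\ge\frac D{22}+33Mw^2\,\mathbb I(s=\bar s)-24w^2-\mathcal E,\qquad\mathcal E=234(Mh)^{2/3}m^{4/3}+\frac{44m^2}{nc}.$$

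Using the filter $\hat\mu$ in (6) for $\hat\pi$ shows that $W^{\hat\pi}-W^\pi\ge G+\gamma P^{\hat\nu}(W^{\hat\pi}-W^\pi)$, where $P^{\hat\nu}$ is the state transition matrix of $\hat\nu$. Iterating this inequality and using $d^{\hat\nu}\ge1/M$,
$$\Phi(\hat\pi)-\Phi(\pi)\ge h\sum_sd^{\hat\nu}(s)G(s)\ge h\lambda\Big(\frac{\bar D}{22M}+9w^2-\mathcal E\Big).$$
Sum over $k<K$, use $0\le\Phi\le1$, and apply (17). ∎

### B.2 Proof of Theorem 4.3

**Step 1: Upper bound.** Let $D_k=\max_s\sum_i\operatorname{Var}_{\pi_i^k(\cdot|s)}\bar Q_i^{\pi^k}(s,\cdot)$. By (12), $D_k\le1/4$. By (2) and condition 2, $\text{NE-gap}(\pi^k)^2\le h^2D_k/c$.

Apply Lemma B.1 at each state with $\nu=\pi^k$, $f=Q^{\pi^k}$ and $q_i=f_i^\nu$. Then (1) gives
$$J(\pi^{k,+})-J(\pi^k)\ge\frac{h\lambda D_k}{11M}.$$
Next apply Lemma B.2 at each state with $\nu=\pi^{k+1}$, $\nu'=\pi^{k,+}$ and $f=Q^{\pi^{k+1}}$. Then (1) gives
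$$J(\pi^{k,+})-J(\pi^{k+1})\le h\Big(2\sqrt{n\epsilon^2D_{k+1}}+2n\epsilon^2\Big)\le h\lambda\Big(\frac{D_{k+1}}{22M}+23Mm_H^2\Big).$$
Subtracting and summing over $k<K$,
$$\frac1K\sum_{k<K}D_k\le\frac{22M}{h\lambda K}+\frac{D_K}{K}+506M^2m_H^2\le\frac{23M}{\lambda K}+506M^2m_H^2.$$

**Step 2: Lower bound.** Use Steps 1 to 3 of the proof of Theorem 3.3 with $\delta=\sqrt{m_H}/20$, so that $\kappa\le1/20$. Bernoulli distributions with parameters $x$ and $\tilde x$ satisfy $\mathrm{Hel}^2\le(x-\tilde x)^2/(x(1-x))$. By (9) and (10), the squared Hellinger error of a source is at most $90\lambda^2\delta^4/n_0\le\epsilon^2$. The gap bound is (11). ∎

### B.3 Supporting Details

**Lemma B.1.** *Let $\nu$ be a product distribution, let $f:\mathcal A\to[0,1]$ and $q_i:\mathcal A_i\to[0,1]$, and let $\nu_i^+\propto\nu_ie^{\lambda q_i}$ with $\lambda\le1/2$. Put $D=\sum_i\operatorname{Var}_{\nu_i}(q_i)$ and $\zeta^2=\sum_i\operatorname{Var}_{\nu_i}(f_i^\nu-q_i)$. If $D\le1$, then*
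$$\nu^+(f)-\nu(f)\ge\frac{\lambda D}{11}-\frac52\lambda\zeta^2,\qquad\mathrm{TV}(\nu^+,\nu)\le\sqrt D.$$

*Proof.* Let $\ell_i=e^{\lambda q_i}/\nu_i(e^{\lambda q_i})$, $\chi_i=\operatorname{Var}_{\nu_i}(\ell_i)$ and $\chi=\sum_i\chi_i$. As a function of $q_i$, the ratio $\ell_i$ has slope in $[\lambda e^{-\lambda},\lambda e^\lambda]$. Writing covariances with two independent copies of $a_i$ gives
$$\lambda^2D/e\le\chi\le D\le1,\qquad\operatorname{Cov}(\ell_i,q_i)\ge\frac{\chi_i}{\lambda e^\lambda}\ge\frac{0.6\chi_i}\lambda.$$

Expand $\prod_i\ell_i=1+\sum_i(\ell_i-1)+R$. By orthogonality, $\nu(R)=0$ and
$$\nu(R^2)=\prod_i(1+\chi_i)-1-\chi\le e^\chi-1-\chi\le\chi^2.$$
Since $\operatorname{Var}_\nu f\le1/4$, we get $|\nu(fR)|\le\chi/2\le\chi/(4\lambda)$. Therefore
$$\nu^+(f)-\nu(f)=\sum_i\operatorname{Cov}(\ell_i,f_i^\nu)+\nu(fR)\ge\frac{0.35\chi}\lambda-\zeta\sqrt\chi\ge\frac\chi{4\lambda}-\frac52\lambda\zeta^2.$$
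The first claim follows because $4e<11$. For the second, $\mathrm{TV}(\nu^+,\nu)\le\frac12\sqrt{e^\chi-1}\le\sqrt\chi\le\sqrt D$. ∎

**Lemma B.2.** *Let $\nu,\nu'$ be product distributions and let $f:\mathcal A\to[0,1]$. Put $x=\sum_i\mathrm{Hel}(\nu_i,\nu_i')^2$ and $D=\sum_i\operatorname{Var}_{\nu_i}(f_i^\nu)$. Then $\nu'(f)-\nu(f)\le2\sqrt{xD}+2x$.*

*Proof.* By continuity, assume that $\nu$ has full support. Write $\sqrt{\nu_i'/\nu_i}=b_i+u_i$, where $b_i\in[0,1]$ is constant and $\nu_i(u_i)=0$. Then $x=\sum_i(2-2b_i)$ and $\nu_i(u_i^2)=1-b_i^2\le2-2b_i$.

Let $\psi=\prod_i(b_i+u_i)$ and $f^\circ=f-\nu(f)$. Then
$$\nu'(f)-\nu(f)=2\nu(f^\circ\psi)+\nu\big(f^\circ(\psi-1)^2\big).$$
The last term is at most $\nu((\psi-1)^2)=2-2\prod_ib_i\le x$.

Now expand $\psi$. By Cauchy–Schwarz, the terms with exactly one factor $u_i$ contribute at most $\sqrt{xD}$ to $\nu(f^\circ\psi)$. The squared norm of the terms with two or more such factors equals the probability that at least two of $n$ independent events occur, where event $i$ has probability $1-b_i^2$. This probability is at most $x^2/2$, so those terms contribute at most $x/2$. Adding the bounds proves the lemma. ∎
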